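# Equilibrium Storage Capacity of Randomly Wired Two-dimensional Neural Networks with Local Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether more synapses, or a better learning rule, can raise the storage capacity of a two-dimensional Hopfield network. Pairs of neurons on the square lattice are wired independently, with displacement-dependent probabilities strictly between 0 and 1. The mean number $C$ of synapses per neuron and their mean total length are finite. The patterns are random, or are Ising configurations at or above the critical temperature. Retrieval is measured by the equilibrium overlap under an infinitesimal cue at positive temperature. We prove that under the Hebb rule this overlap is exactly zero once three or more patterns are stored, however large $C$ is. If a synapse may be any symmetric function of the pattern entries at its two ends, at most $(1+o(1))\ln C/I(m)$ patterns can all be retrieved with overlap $m$, where $I$ is the binary rate-distortion function. Both bounds are attained for spread-out wiring as $C\to\infty$.

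## I. Introduction

In the Hopfield model [1], $p$ binary patterns $\xi^\mu$ are written into the couplings of an Ising system by the Hebb rule $J_{ij}\propto\sum_\mu\xi_i^\mu\xi_j^\mu$. When each neuron has $C$ partners chosen without regard to position, the number of retrievable patterns is found to be proportional to $C$ [2,3]. Nishimori, Whyte and Sherrington [4] studied the model with nearest-neighbor synapses and spatially structured patterns. For its square-lattice version, Koyama [5] argued from energy comparisons and simulations that there is no retrieval phase for $p\ge3$.

Reference [5] mentions two reasons for so small a capacity: the connectivity is four, and the dimension is two. It also anticipates that modified learning rules will help little. The nearest-neighbor model cannot separate these effects. We therefore keep the dimension and the patterns, and ask how the capacity depends on the connectivity and on the rule.

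We answer this for equilibrium at positive temperature, with patterns that have no long-range order. The wiring is random, every pair may or may not be joined, and the mean synaptic length is finite. The Hebb rule then retrieves at most two patterns at every connectivity. The best local rule does better, but its capacity is only logarithmic in $C$. For spread-out wiring we find the leading constant, which does not depend on the spatial structure of the patterns.

Section II defines the model and states the results. Section III recalls the earlier work on which we build. The proofs are in Sec. IV, and Sec. V discusses their scope.

## II. Definition of the system

The neurons $S_i=\pm1$ occupy the sites of $\mathbb Z^2$. We write $|x|$ for the maximum norm and $\Lambda_L=\{1,\dots,L\}^2$.

As in [4,5], the patterns $\xi^1,\dots,\xi^p$ are independent samples of the nearest-neighbor Ising ferromagnet with coupling $K=J_0/\sqrt p$. **We assume $0\le K\le K_c$ throughout.** Random patterns correspond to $K=0$. In this range the infinite-volume Ising measure is unique, mixing and symmetric under spin reversal [6].

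We call $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$ the *type* of neuron $i$. A set $A$ of types has density $\rho_A=2^{-p}|A|$. Let $\epsilon_\ell$ be the Ising magnetization at the center of $\{|x|<\ell\}$ with plus boundary spins. The FKG inequality gives

$$
(1-\epsilon_\ell)^p\rho_A\le P\bigl(\xi_i\in A\mid \xi_j,\ |j-i|\ge\ell\bigr)\le(1+\epsilon_\ell)^p\rho_A. \tag{1}
$$

Since $\epsilon_\ell$ increases with $K$ and the spontaneous magnetization vanishes at $K_c$ [6], $\epsilon_\ell\to0$ uniformly in $K\le K_c$. For $K=0$ we have $\epsilon_1=0$.

A synapse joins $i$ and $j$ if $c_{ij}=1$. The variables $c_{ij}=c_{ji}\in\{0,1\}$ are independent of each other and of the patterns, with means $q(i-j)$. The *profile* $q$ is even, $q(0)=0$, and we always assume

$$
0\le q(x)<1,\qquad C=\sum_xq(x),\qquad D=2\sum_x|x|\,q(x)<\infty. \tag{2}
$$

The profile is *positive* if $q(x)>0$ for all $x\ne0$. A family of profiles is *spread out* if, for a fixed $s>0$, each has an integer $R\ge1$ with $q(x)\ge sC/R^2$ for $0<|x|\le R$. The profiles $q_0e^{-|x|/R}$ with $0<q_0<1$, and their Gaussian analogues, have both properties.

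A *local rule* is a symmetric real function $\phi$ of two types. The Hamiltonian in a square $\Lambda$ is

$$
H_\Lambda=-\sum_{\{i,j\}\subset\Lambda}c_{ij}\,\phi(\xi_i,\xi_j)S_iS_j. \tag{3}
$$

The Hebb rule is $\phi(a,b)=a\cdot b/\sqrt p$. The temperature $T=1/\beta$ is positive, and we put $\kappa=\beta\max|\phi|$. The average over patterns and wiring is denoted by $[\cdots]$. The number $B_\Lambda$ of synapses with exactly one end in a square of side $L$ satisfies

$$
[B_\Lambda]\le DL. \tag{4}
$$

Let $O_\Lambda=\sum_{i\in\Lambda}\xi_i^\mu S_i$, and let $\langle\cdots\rangle_h$ be the average with weight $\exp(-\beta H_\Lambda+hO_\Lambda)$. The retrieval order parameter is

$$
m_\mu=\lim_{h\downarrow0}\ \limsup_{L\to\infty}\ L^{-2}\bigl[\langle O_{\Lambda_L}\rangle_h\bigr]. \tag{5}
$$

No boundary condition gives a larger overlap. Indeed, let $\langle\cdots\rangle^\tau$ be the average at $h=0$ with the outside spins fixed to $\tau$, which may depend on the disorder. Imposing $\tau$ changes the logarithm of the partition function by at most $\kappa B_\Lambda$, so convexity in $h$ gives

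$$
\langle O_\Lambda\rangle_h\ge\langle O_\Lambda\rangle^\tau-2\kappa B_\Lambda/h. \tag{6}
$$

For $0<m<1$, the *capacity* $p_c(m)$ is the supremum of those $p$ for which some local rule, at some $T>0$, has $m_\mu\ge m$ for every $\mu$. Finally, put

$$
I(m)=\sup_{\theta\ge0}(\theta m-\ln\cosh\theta)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).
$$

**Theorem 1.**

(a) *Let $q$ be positive and $p\ge3$. Suppose that $\phi(a,b)$ depends only on $a\cdot b$ and is nonzero for some $b\ne\pm a$, as for the Hebb and clipped Hebb rules. Then $m_\mu=0$ for all $\mu$ and all $T>0$.*

(b) *For the Hebb rule with $p\le2$ and fixed $T>0$, $m_\mu\to1$ as $C\to\infty$ along spread-out profiles.*

**Theorem 2.** *Fix $0<m<1$. As $C\to\infty$, uniformly over positive profiles and $K\le K_c$,*

$$
p_c(m)\le(1+o(1))\,\frac{\ln C}{I(m)}. \tag{7}
$$

*Equality holds if the profiles are also spread out. For $K=0$ and any positive profile, retrieving all $p$ patterns with overlap at least $m$ requires $p\,I(m)\le\ln 2C$.*

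The upper bounds persist, in asymptotic form, when the synapses have bounded length.

**Theorem 3.** *Let $K=0$, fix $C$ and $p$, and let $q$ be constant on $0<|x|\le R$ and zero elsewhere. If $p\ge3$, then $m_\mu\to0$ as $R\to\infty$, uniformly in $T>0$ and in the rules of Theorem 1(a). If $0<m<1$ and $p\,I(m)>\ln2C$, then for all large $R$ no local rule at any $T>0$ has $m_\mu\ge m$ for every $\mu$.*

## III. Qualitative picture from earlier work

Wemmenhove and Coolen [3] treated the Hamiltonian (3) on a random graph without geometry, for rules depending on $a\cdot b$. Their replica-symmetric solution has a retrieval phase up to $p$ of order $C$. Roudi and Treves [7] studied asymmetric threshold-linear networks with distance-dependent wiring, and found that shortening the synapses lowers the capacity only moderately. Rigorous capacity bounds on general graphs are given in [8]. References [7,8] concern attractors of a dynamics, which need not be equilibrium phases.

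In equilibrium there is a further obstacle. The free energies of two retrieval states in a square of side $L$ should differ by a random amount of order $L$, comparable to the cost of an interface. This is the mechanism of Imry and Ma [9]. Bovier, Gayrard and Picco [10] identified it in the one-dimensional Kac–Hopfield model and made conjectures about higher dimensions.

Aizenman and Wehr [11] made the mechanism rigorous in two dimensions. Quantitative and spin-glass versions are in [12,13]. These results control the observable to which the disorder is coupled. Here that observable is a bond energy. The overlap is a different quantity, and frustration removes the correlation inequalities that would relate the two.

Our Lemma 1 adapts the Aizenman–Wehr argument to random wiring. The new step is Lemma 2, in which chains of isolated neurons serve as arbitrarily weak couplings between distant spins. It shows that each interacting population of neurons can order in only one way up to sign. The capacity then reduces to a covering problem, which we solve by the standard arguments of rate-distortion theory [14]. Grouping neurons by type is the sublattice method of [15].

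## IV. Analysis of the system

Join two types $a,b$, possibly equal, when $\phi(a,b)\ne0$. We call the connected components of this graph *modules*. Neurons in different modules do not interact. A module is *active* if, with positive probability, the origin has its type in the module and lies in an infinite cluster of nonzero couplings. Every type in an active module has a neighbor in the graph of types.

### A. Response to a single synapse

Fix types $a,b$ in one active module and a site $x\ne0$. Put

$$
U_\Lambda=\sum_{i,\,i+x\in\Lambda}\mathbf 1\{\xi_i=a,\ \xi_{i+x}=b\}\,S_iS_{i+x},\qquad
F_\Lambda(\lambda)=\ln\sum_Se^{-\beta H_\Lambda+\lambda U_\Lambda}.
$$

Cut $\Lambda_N$ into squares of side $L$ and $O(NL)$ remaining sites. By Eq. (4), $F_{\Lambda_N}$ differs from the sum over the squares by $O(N^2/L+NL)$ in mean. The ergodic theorem, followed by $L\to\infty$, shows that $N^{-2}F_{\Lambda_N}(\lambda)$ converges in mean to a nonrandom convex function $f(\lambda)=f_{abx}(\lambda)$. We shall bound its kink

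$$
\gamma=f'(0+)-f'(0-).
$$

Let $\lambda_k=1/k$. By convexity we can choose $N_k\ge k$ with

$$
N_k^{-2}\bigl[F'_{\Lambda_{N_k}}(\lambda_k)-F'_{\Lambda_{N_k}}(-\lambda_k)\bigr]\ge\gamma-1/k. \tag{8}
$$

Define

$$
\Delta_k=N_k^{-2}\sum_{V}\bigl(F_V(\lambda_k)-F_V(-\lambda_k)\bigr), \tag{9}
$$

where $V$ runs over the $N_k^2$ squares of side $N_k$ that contain the origin. Below, a pair $e=\{i,j\}$ always has $q_e=q(i-j)>0$. Let $\nabla_e\Delta_k$ be the change of $\Delta_k$ when $c_e$ goes from 0 to 1. Each term of the sum (9) changes by at most $2\kappa$.

**Lemma 1.** *For every pair $e$, $\nabla_e\Delta_k\to0$ weakly in the $L^2$ space of the disorder.*

*Proof.* For a nonempty finite set $E$ of pairs, put

$$
\chi_E=\prod_{e\in E}\frac{c_e-q_e}{\sqrt{q_e(1-q_e)}},\qquad \alpha_{k,E}(\xi)=[\Delta_k\chi_E\mid\xi].
$$

With $\chi_\emptyset=1$, the $\chi_E$ form an orthonormal basis for functions of the wiring. For $e\notin E$,

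$$
\alpha_{k,E\cup\{e\}}=\sqrt{q_e(1-q_e)}\,[\chi_E\nabla_e\Delta_k\mid\xi].
$$

The function $\nabla_e\Delta_k$ is bounded and does not depend on $c_e$. It is therefore enough to take a subsequence along which every $\alpha_{k,E}$ has a weak limit $\alpha_E(\xi)$, and to show that all $\alpha_E$ vanish. A fixed translation changes only a fraction $O(1/N_k)$ of the squares in Eq. (9), so the family $(\alpha_E)$ is translation covariant.

For a square $\Lambda$ of side $L$, let $c_\Lambda$ denote the wiring inside it. Put $G_\Lambda=\sum_E\alpha_E\chi_E$, where $E$ runs over nonempty sets of pairs inside $\Lambda$. This is the weak limit of

$$
[\Delta_k\mid\xi,c_\Lambda]-[\Delta_k\mid\xi].
$$

For $V\supset\Lambda$, delete the synapses leaving $\Lambda$ and the terms of $U_V$ that contain a spin of $\Lambda$. This changes $F_V(\lambda_k)-F_V(-\lambda_k)$ by at most $2\kappa B_\Lambda+4\lambda_kL^2$. After the deletion the partition function of $\Lambda$ factors out and cancels, so the difference no longer depends on $c_\Lambda$. The squares $V\not\supset\Lambda$ are a vanishing fraction, and their dependence on $c_\Lambda$ is bounded uniformly in $k$. Since $B_\Lambda$ is independent of $(\xi,c_\Lambda)$, Eq. (4) gives

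$$
|G_\Lambda|\le\Gamma L\quad\text{almost surely},\qquad \Gamma=4\kappa D. \tag{10}
$$

Let $v_L=L^{-2}[G_{\Lambda_L}^2]$ and $v=\sup_Lv_L\le\Gamma^2$. Divide $\Lambda_{ML}$ into $M^2$ squares of side $L$, and let $X$ be the sum of their functions $G$. Then $X$ consists of some of the orthogonal terms of $G_{\Lambda_{ML}}$, so

$$
[(G_{\Lambda_{ML}}-X)^2]\le(ML)^2(v-v_L). \tag{11}
$$

Given $\xi$, the $M^2$ summands of $X$ are independent, centered and bounded. By the ergodic theorem, the average of their conditional variances tends to $L^2v_L$. Hence, as $M\to\infty$, $X/(ML)$ converges in law to $\sqrt{v_L}\,\zeta$, with $\zeta$ standard Gaussian. Equations (10) and (11) now imply

$$
\mathbb E\bigl(\sqrt{v_L}\,|\zeta|-\Gamma\bigr)_+^2\le v-v_L.
$$

Choosing $L$ so that $v_L$ approaches $v$, we find that $\sqrt v\,|\zeta|\le\Gamma$ almost surely. Thus $v=0$, and every $\alpha_E$ vanishes. ∎

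### B. Correlation of two distant neurons

A neuron is *isolated* if it has no synapse. A *chain* of length $n\ge2$ from 0 to $x$ is a sequence of distinct sites $0=j_0,j_1,\dots,j_n=x$ such that $j_1,\dots,j_{n-1}$ are isolated and

$$
q(j_r-j_{r-1})\,\phi(\xi_{j_{r-1}},\xi_{j_r})\ne0\qquad(1\le r\le n).
$$

Its links are thus absent, but could have been present.

Consider the probability that $\xi_0=a$, $\xi_x=b$, and there are not arbitrarily long chains from 0 to $x$. Let $\delta$ be its supremum over $x\ne0$ and over $a,b$ in a common active module, with $\delta=0$ if no module is active.

A neuron is isolated with probability $\prod_x(1-q(x))>0$, independently of its type. By ergodicity there are infinitely many isolated neurons of each type. Two types in an active module are joined by arbitrarily long walks in the graph of types. Hence

$$
\delta=0\quad\text{for every positive profile.} \tag{12}
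$$

**Lemma 2.** $\gamma\le2\delta$.

*Proof.* Let $\langle\cdots\rangle_{V,\lambda}$ be the average belonging to $F_V(\lambda)$, and put

$$
g_k=N_k^{-2}\sum_{V\ni0,x}\bigl(\langle S_0S_x\rangle_{V,\lambda_k}-\langle S_0S_x\rangle_{V,-\lambda_k}\bigr).
$$

Along a subsequence, $g_k$ has a weak limit $g$ with $|g|\le2$. Translation invariance and Eq. (8) give

$$
\gamma\le[\,g\,\mathbf 1\{\xi_0=a,\ \xi_x=b\}\,]. \tag{13}
$$

Let $W$ be the event that prescribed sites $j_0,\dots,j_n$ have prescribed types and form a chain. Write $\phi_r$ for the value of the rule on its $r$th link, and put $t=\prod_r\tanh\beta\phi_r$. Then $0<|t|\le(\tanh\kappa)^n$, and we take $n$ so large that $|t|\le1/2$.

For a disorder configuration $\omega\in W$, let $\omega^+$ be obtained by switching on the $n$ links. If we switch them on one at a time, $\Delta_k(\omega^+)-\Delta_k(\omega)$ becomes a sum of $n$ increments $\nabla_e\Delta_k$, evaluated at intermediate configurations. Each map from $\omega\in W$ to an intermediate configuration is injective and multiplies the probability measure by a positive constant. Lemma 1 therefore gives

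$$
\mathbf 1_W(\omega)\bigl(\Delta_k(\omega^+)-\Delta_k(\omega)\bigr)\to0\quad\text{weakly}. \tag{14}
$$

We can also compute this difference directly. In $\omega$, the inner spins of the chain are free, except that they occur in at most $2n$ terms of $\lambda U_V$. Summing over them, for $V$ containing the chain,

$$
F_V(\lambda;\omega^+)-F_V(\lambda;\omega)=\sum_r\ln\cosh\beta\phi_r+\ln\bigl(1+t\langle S_0S_x\rangle_{V,\lambda}\bigr)+O(n|\lambda|),
$$

where the thermal average is taken in $\omega$. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, it follows that

$$
|\Delta_k(\omega^+)-\Delta_k(\omega)-t\,g_k(\omega)|\le2t^2+o(1)
$$

uniformly on $W$. Together with Eq. (14), this shows that $|g|\le2|t|\le2(\tanh\kappa)^n$ almost surely on $W$.

There are only countably many events $W$. Hence $g=0$ almost surely wherever arbitrarily long chains exist, and Eq. (13) gives $\gamma\le2\delta$. ∎

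### C. Overlaps allowed by the modules

Define the nonrandom numbers

$$
\Sigma_{ab}=\liminf_{L\to\infty}L^{-2}\sum_{x\in\Lambda_L}f'_{abx}(0+).
$$

**Lemma 3.** *There are numbers $y_a$, independent of $\mu$, with $|y_a|\le2^{-p}$ and $|y_ay_b-\Sigma_{ab}|\le2\delta$ for $a,b$ in a common active module, such that*

$$
m_\mu\le\sum_{A\ \mathrm{active}}|z_A^\mu|+2^{p+1}\sqrt\delta,\qquad z_A=\sum_{a\in A}y_a\,a\in\mathbb R^p. \tag{15}
$$

*Proof.* Fix $\mu$, and choose $h_k\to0$ and $L_k\to\infty$ along which the expression in Eq. (5) tends to $m_\mu$. Draw the disorder and a uniformly random square of side $L_k$ containing the origin. Draw the spins in that square from $\langle\cdots\rangle_{h_k}$, and set the others to 1. A subsequence of the resulting laws of $(\xi,S)$ converges to a translation-invariant law $Q$ with $Q(\xi_0^\mu S_0)=m_\mu$.

Let $\mathcal I$ be the $\sigma$-field of translation-invariant events. By the ergodic theorem, the limits

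$$
Y_a=\lim_{L\to\infty}L^{-2}\sum_{i\in\Lambda_L}\mathbf 1\{\xi_i=a\}S_i,\qquad
u_x=\lim_{L\to\infty}L^{-2}U_{\Lambda_L}
$$

exist $Q$-almost surely. They satisfy

$$
|Y_a|\le2^{-p},\qquad m_\mu=\sum_aa^\mu Q(Y_a),\qquad u_x=Q\bigl(\mathbf 1\{\xi_0=a,\xi_x=b\}S_0S_x\mid\mathcal I\bigr).
$$

If the origin lies in a cluster of $n$ neurons, reversing that cluster shows that $|\langle S_0\rangle_h|\le\tanh(nh)$. Hence $Q(Y_a)=0$ for types outside the active modules.

Now let $a,b$ lie in one active module. In any larger square, the marginal of $\langle\cdots\rangle_h$ on $\Lambda=\Lambda_L$ has density at most $\exp(2\kappa B_\Lambda+2hL^2)$ relative to the Gibbs measure of $H_\Lambda$. With $f'_+=f'(0+)$ and $\lambda>0$, Jensen's inequality gives

$$
\lambda\bigl\langle(U_\Lambda-f'_+L^2)_+\bigr\rangle_h\le2\kappa B_\Lambda+2hL^2+\ln2+\bigl(F_\Lambda(\lambda)-F_\Lambda(0)-\lambda f'_+L^2\bigr)_+.
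$$

Average over the disorder, pass to $Q$, and divide by $\lambda L^2$. Letting $L\to\infty$ and then $\lambda\downarrow0$ yields $u_x\le f'_{abx}(0+)$ almost surely. The same argument for $-U_\Lambda$ yields $u_x\ge f'_{abx}(0-)$.

The average of $u_x$ over $x\in\Lambda_L$ tends to $Q(\mathbf 1\{\xi_0=a\}S_0Y_b\mid\mathcal I)=Y_aY_b$. By Lemma 2,

$$
\Sigma_{ab}-2\delta\le Y_aY_b\le\Sigma_{ab}\qquad Q\text{-almost surely}. \tag{16}
$$

These constraints do not involve $\mu$. Fix one vector $y$ with $|y_a|\le2^{-p}$ that satisfies them all. Restricting $Y$ and $y$ to an active module $A$, we have in Euclidean norm

$$
\|Y-y\|^2\|Y+y\|^2\le2\|Y\|^4+2\|y\|^4-4(Y\cdot y)^2=2\sum_{a,b\in A}(Y_aY_b-y_ay_b)^2\le8\delta^2|A|^2.
$$

By Cauchy–Schwarz, $\sum_{a\in A}|Y_a\mp y_a|\le2|A|\sqrt\delta$ for one of the two signs. Summing over modules proves Eq. (15). ∎

For a positive profile, then, a cue can select only one sign in each module.

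### D. The case of the Hebb rule with $p\ge3$

Let $\phi$ be as in Theorem 1(a). It is nonzero at some Hamming distance $d$ with $0<d<p$. Given $\mu\ne\nu$, choose $d-1$ further coordinates. Reversing them together with $\mu$, and then together with $\nu$, is a walk in the graph of types. Thus every module is invariant under the reversal of any two coordinates. It is also invariant under transpositions, because a transposition either fixes a type or reverses two of its coordinates.

Let $\pi$ be one of these operations. Applied at every site, it preserves both the law of the patterns and the Hamiltonian. Therefore $\Sigma_{\pi a,\pi b}=\Sigma_{ab}$, and for each active module the matrix

$$
\Omega^{\mu\nu}=\sum_{a,b\in A}\Sigma_{ab}\,a^\mu b^\nu
$$

satisfies $\pi\Omega\pi^{\mathsf T}=\Omega$. For $\mu\ne\nu$, reversing $\mu$ and a third coordinate gives $\Omega^{\mu\nu}=0$. Transpositions show that the diagonal entries are equal.

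By Lemma 3, $|z_A^\mu z_A^\nu-\Omega^{\mu\nu}|\le\eta$, where $\eta=2\delta|A|^2$. Since $|z_A^1z_A^2|\le\eta$, some coordinate of $z_A$ has square at most $\eta$. The diagonal entries of $\Omega$ are then at most $2\eta$, and $(z_A^\mu)^2\le3\eta$ for every $\mu$. Equation (15) becomes

$$
0\le m_\mu\le5\cdot2^p\sqrt\delta. \tag{17}
$$

With Eq. (12), this proves Theorem 1(a).

### E. The case of an arbitrary local rule

Let $\mathcal N$ be the number of active modules. If $\mathcal N=0$, all overlaps vanish, so assume $\mathcal N\ge1$. Put

$$
\bar m=\frac1p\sum_\mu\sum_{A\ \mathrm{active}}|z_A^\mu|,
$$

and let $w_A\in\{\pm1\}^p$ be a sign vector of $z_A$. Then

$$
p\bar m=\sum_A\sum_{a\in A}y_a\,a\cdot w_A\le2^{-p}\sum_a\max_A|a\cdot w_A|.
$$

Jensen's inequality gives $e^{\theta p\bar m}\le2\mathcal N(\cosh\theta)^p$ for all $\theta\ge0$. Hence

$$
p\,I(\bar m)\le\ln2\mathcal N. \tag{18}
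$$

It remains to bound $\mathcal N$. If $A$ is active, then with positive probability an infinite self-avoiding path of synapses starts at $i_0=0$ and has all its types in $A$. Given $i_r$, let $j_r$ be the last site of the path with $|j_r-i_r|<\ell$, and let $i_{r+1}$ be its successor. The sites $i_r$ are at mutual distances at least $\ell$, and the synapses $\{j_r,i_{r+1}\}$ are distinct.

There are $(2\ell-1)^2$ choices for each $j_r$. By Eq. (1), the expected number of such sequences with $n$ steps is at most

$$
\bigl\{(2\ell-1)^2\,C\,(1+\epsilon_\ell)^p\rho_A\bigr\}^n.
$$

For an active module the quantity in braces must be at least 1. Since the densities $\rho_A$ sum to at most 1, we get $\mathcal N\le(2\ell-1)^2C(1+\epsilon_\ell)^p$. With Eq. (18),

$$
p\,\bigl(I(\bar m)-\epsilon_\ell\bigr)\le\ln\bigl(2(2\ell-1)^2C\bigr)\qquad\text{for every }\ell\ge1. \tag{19}
$$

If the profile is positive and all $m_\mu\ge m$, then $\bar m\ge m$ by Eqs. (12) and (15). Letting $C\to\infty$ and then $\ell\to\infty$ gives Eq. (7). For $K=0$, the choice $\ell=1$ gives $p\,I(m)\le\ln2C$.

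### F. The cases of $p\le2$ and of the optimal rule

Both lower bounds come from unfrustrated modules. Partition the types into classes. Suppose that $\phi(a,b)=\phi_0\sigma_a\sigma_b$ within a class and $\phi(a,b)=0$ otherwise, where $\phi_0>0$ and $\sigma_a=\pm1$. Take the boundary spins $\tau_j=\sigma_{\xi_j}$. In the variables $\tau_iS_i$, the system is a ferromagnet with plus boundary spins.

Keep each synapse within a class independently with probability $t_0=\tanh\beta\phi_0$. By the random-cluster representation and its comparison with independent percolation [16], $\tau_i\langle S_i\rangle^\tau$ is at least the probability that kept synapses connect $i$ to the boundary. Equation (6) then gives

$$
m_\mu\ge[\xi_0^\mu\sigma_{\xi_0}]-P(\text{the kept cluster of }0\text{ is finite}). \tag{20}
$$

We use the following consequence of [17]. Suppose that the sites of $\mathbb Z^2$ are declared good or bad with a fixed range of dependence, and that the probabilities of being good tend uniformly to 1. Then any two given sites lie in a common infinite cluster of good sites with probability tending to 1, uniformly in the two sites.

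**Lemma 4.** *Fix $t_0$, $\ell$ and a spread-out family of profiles. For a class $A$, put $\rho'=(1-\epsilon_\ell)^p\rho_A$. Given $\xi_0=a\in A$, the probability that the kept cluster of 0 is finite tends to 0 as $C\rho'\to\infty$, uniformly in the other parameters.*

*Proof.* Reveal the types on $\ell\mathbb Z^2\setminus\{0\}$ one at a time. By Eq. (1), we can mark some of the sites of class $A$ in such a way that the marks are independent with probability $\rho'$.

Divide the sublattice into blocks of $k\times k$ sites, with $k=\lfloor R/(2\ell)\rfloor$. Two marks in equal or adjacent blocks are joined by a kept synapse with probability at least $r=t_0sC/R^2\le1$. Put $u=\rho'k^2$. Since $R^2\ge sC$, the limit $C\rho'\to\infty$ forces $R$, $ru$ and $u$ to diverge.

Call a block good if two conditions hold:

1. It and its four neighbors each contain between $u/2$ and $2u$ marks.
2. Any two disjoint sets of at least $u/6$ marks, one in the block and the other in the block or in one neighbor, are joined by a kept synapse.

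A block is bad with probability at most $O(1/u)+5\cdot2^{4u}e^{-ru^2/36}$, which tends to 0. The range of dependence is fixed. So the block of the origin lies in an infinite good cluster with probability tending to 1.

Each good block contains a connected set of at least $u/6$ marks. Otherwise some union of its components would have size in $[u/6,u/3)$, and this union and its complement would violate condition 2. These connected sets are joined in adjacent good blocks. The synapses of the origin have not yet been examined, and they attach it to the set in its own block with probability at least $1-e^{-ru/6}$. ∎

For the Hebb rule with $p=1$ there is a single class. For $p=2$ the network splits in the well-known way into the classes $a^1=a^2$ and $a^1=-a^2$. In both cases we may take $\phi_0=\sqrt p$ and $\sigma_a=a^\mu$. Equation (20) and Lemma 4 give $m_\mu\to1$, which is Theorem 1(b).

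We now construct a rule attaining Eq. (7). Fix $m<m'<1$ and $\eta>0$. Choose $\ell$ with $1-\epsilon_\ell\ge e^{-\eta}$ for all $K\le K_c$, and let

$$
p=\left\lfloor\frac{\ln C}{I(m')+2\eta}\right\rfloor.
$$

For a given type $a$, a uniformly random word $w\in\{\pm1\}^p$ satisfies $a\cdot w\ge m'p$ with probability $\vartheta=e^{-pI(m')+o(p)}$. Since $2^pe^{-p}<1$, some list of $\lceil p/\vartheta\rceil$ words contains such a word for every $a$. Adding all cyclic shifts gives a list of $n\le e^{pI(m')+o(p)}$ words.

Assign to each type a word $w(a)$ of the list with $a\cdot w(a)\ge m'p$. On the types that no nontrivial cyclic shift fixes, choose the assignment to commute with the shifts. The remaining types have density at most $p2^{-p/2}$. Consequently

$$
[\xi_0^\mu w^\mu(\xi_0)]\ge m'-o(1)\quad\text{uniformly in }\mu.
$$

The rule is

$$
\phi(a,b)=\mathbf 1\{w(a)=w(b)\}. \tag{21}
$$

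For each $\mu$ it has the form considered above, with $\phi_0=1$ and $\sigma_a=w^\mu(a)$. The classes with $\rho_A<1/(pn)$ have total density at most $1/p$. For all other classes,

$$
C\rho'\ge Ce^{-\eta p}/(pn)\ge e^{\eta p-o(p)}\to\infty.
$$

Equation (20) and Lemma 4 give $m_\mu\ge m'-o(1)\ge m$ for all $\mu$, at any fixed temperature. Letting $m'\downarrow m$ and $\eta\downarrow0$ completes the proof of Theorem 2.

### G. The case of finite range

In the setting of Theorem 3, a neuron is isolated with probability tending to $e^{-C}$. The covariance of two such events is $O(R^{-2})$. Divide the lattice into blocks of side $\lfloor R/2\rfloor$, and call a block good if it contains at least six isolated neurons of each type. By Chebyshev's inequality this has probability tending to 1. Measured in blocks, the range of dependence is bounded. Thus, outside an event of probability $\delta_R\to0$, uniformly in $x$, the blocks of 0 and $x$ lie in one infinite good cluster.

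This cluster contains arbitrarily long walks between the two blocks that visit no block more than three times. To obtain one, go out along a self-avoiding path, return along it, and then follow a self-avoiding path to the block of $x$.

Let $\xi_0=a$ and $\xi_x=b$ lie in one active module. Along the walk, choose distinct isolated neurons other than 0 and $x$, with types alternating between a neighbor of $a$ and $a$ itself. In the last block, continue to $x$ along a path in the graph of types, using each type at most once more. Six neurons of each type per block suffice for this. Successive sites are within distance $R$, so the result is a chain.

Hence $\delta\le\delta_R$ for every rule and temperature. Equation (17) gives the first assertion of Theorem 3. For the second, suppose that all $m_\mu\ge m$. Equation (15) gives $\bar m\ge m-2^{p+1}\sqrt{\delta_R}$, while Eq. (19) gives $p\,I(\bar m)\le\ln2C$. For large $R$ these contradict $p\,I(m)>\ln2C$.

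## V. Conclusion

For positive random wiring of finite mean length, and patterns with $K\le K_c$, we have shown that the equilibrium capacity of a two-dimensional network with a local rule is far below linear in the connectivity. Each module offers the cue only a choice of sign. Under the Hebb rule, two patterns survive because they produce two noninteracting modules, and a third pattern destroys retrieval altogether. Other local rules can use more modules, but each must percolate. For spread-out wiring this leads to $p_c(m)\sim\ln C/I(m)$, which the rule (21) attains.

These results support, for this class of networks, the suggestion of [5] that the dimension is the decisive restriction. The spatial structure of the patterns does not affect the leading order, and a better local rule gains only a logarithm.

The results do not exclude long-lived metastable memories, or retrieval in samples of moderate size. The upper bounds also depend on isolated neurons. They therefore do not cover networks in which every synapse within a fixed range is present, such as the nearest-neighbor model of [5]. For diluted networks of finite range we have shown only that the Hebbian overlap for $p\ge3$ tends to zero as the range grows at fixed $C$ and $p$, and not that it vanishes at each range.
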